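\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Sharp Risk Bounds for Lipschitz Convex Regression under Arbitrary Designs and Finite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the least squares estimator (LSE) over convex functions on $[0,1]^d$ whose subgradients have norm at most $L$. For every $d\ge2$ we determine its maximal risk over all designs and all independent errors with variance at most $\sigma^2$. The answer is exact up to a factor depending on $d$ alone, jointly in the sample size, $\sigma$, $L$, the Lipschitz constant $L_0\le L$ of the regression function, and its number of affine pieces. It shows that the rates known for sub-Gaussian errors need only two moments. It shows that the leading term depends on $L_0$ and not on $L$, so that $L$ may grow polynomially, up to a sharp threshold, without changing the order of the risk. It also shows that the LSE adapts to piecewise affine functions on every design, with worst-case rates $n^{-4/(d+3)}$ for $d=2,3$, $(\log n/n)^{4/7}$ for $d=4$, and $n^{-4/(2d-1)}$ for $d\ge5$.
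\end{abstract}

\section{Introduction}

Suppose that we observe
\[
Y_i=\phi(X_i)+\eps_i,\qquad i=1,\dots,n,
\]
at fixed points $X_i\in\X=[0,1]^d$, not necessarily distinct, and that $\phi$ is convex. An unrestricted convex least squares fit can be very steep near the boundary of the design. Mazumder, Choudhury, Iyengar and Sen (2015) therefore proposed the estimator
\[
\hat\phi_{n,L}\in\operatorname*{arg\,min}_{f\in\C_L}\ \sum_{i=1}^n\{Y_i-f(X_i)\}^2,
\]
where $\C_L$ is the class of convex $L$-Lipschitz functions. Their Theorem 2 assumes sub-Gaussian errors, $\phi\in\C_{L_0}$ and a fixed $L>L_0$. It bounds the mean squared error at the design points, in probability, by $n^{-4/(d+4)}$ for $d\le3$, $n^{-1/2}\log n$ for $d=4$, and $n^{-2/d}$ for $d\ge5$.\footnote{The 2015 statement displays the square roots of these quantities. Its proof gives the stronger bounds quoted here, and we compare with those.} Lim (2014) and Bal\'azs, Gy\"orgy and Szepesv\'ari (2015) proved related bounds.

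These powers of $n$ cannot be improved. Kur, Gao, Guntuboyina and Sen (2024) showed that $n^{-2/d}$ is sharp up to logarithms. For Gaussian errors, fixed $L$, and a random design with density bounded above and below, Wang (2026) found the exact order of the maximal risk:
\begin{equation}\label{an}
a_n=n^{-4/(d+4)}\ \ (d\le3),\qquad a_n=(\log n/n)^{1/2}\ \ (d=4),\qquad a_n=n^{-2/d}\ \ (d\ge5).
\end{equation}
These results do not say whether light tails are needed. Nor do they say what is lost when $L$, which the user must choose, is much larger than $L_0$. We settle both questions. Our contributions are the following.

\medskip
\noindent{\bf Exact Risk:} Theorem~\ref{main} in Section~\ref{sec:risk} gives matching upper and lower bounds on the maximal risk over all designs. They hold for every $d\ge2$ and all values of $n,\sigma,L,L_0$ and the number of affine pieces of $\phi$.

\smallskip
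\noindent{\bf Two Moments:} The errors need only be independent and centered, with bounded variances. Finite variance is also necessary for the risk to be finite.

\smallskip
\noindent{\bf Choice of the Lipschitz Bound:} Overestimating $L_0$ costs only a lower order term. We find the exact speed at which $L$ may grow while the rate $a_n$ is kept. In particular, $L=\log n$ attains $a_n$ without knowledge of $L_0$.

\smallskip
\noindent{\bf Adaptation and Variants:} On every design, the LSE is polynomially faster than $a_n$ at piecewise affine functions. Section~\ref{sec:var} extends the upper bound to misspecified models, monotonicity constraints and prediction under any covariate distribution.

\paragraph{Method and Context:} The usual analysis bounds a supremum over an empirical $L_2$-ball by its entropy. We instead sort the design points by the mean squared error of the estimator at each point. The resulting groups are deterministic. We cover each by a small number of cells on which convexity controls the estimator (Section~\ref{sec:cells}). The cells play the role of the Macbeath regions of convex geometry; see B\'ar\'any and Larman (1988), and Arya and Mount (2023) for counting such regions through volumes and duality.

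\section{Risk of the Lipschitz Convex LSE}\label{sec:risk}

Throughout, $c,C>0$ depend only on $d$ and may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. We write $\|\cdot\|$ for the Euclidean norm, $\BB$ for its closed unit ball and $|U|$ for the volume of a set $U$. We put $\ip fg_n=n^{-1}\sum_if(X_i)g(X_i)$ and $\|f\|_n^2=\ip ff_n$, with the same notation for vectors in $\R^n$. A convex $L$-Lipschitz function on a cube extends to one on $\R^d$, so we regard members of $\C_L$ as functions on $\R^d$. Our assumption on the errors is
\begin{equation}\label{err}
\eps_1,\dots,\eps_n\text{ are independent},\qquad \E\eps_i=0,\qquad \E\eps_i^2\le\sigma^2 .
\end{equation}

Let $\C_{L_0,k}$ consist of the maxima of at most $k$ affine functions with slopes of norm at most $L_0$, and let $\C_{L_0,\infty}=\C_{L_0}$. Unless stated otherwise, $d\ge2$, $n\ge1$, $\sigma>0$, $L>0$, $0\le L_0\le L$ and $1\le k\le\infty$ are arbitrary. Set $A(0)=B(0)=0$, and for $\lambda>0$ define
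\[
\renewcommand{\arraystretch}{1.7}
\begin{array}{c|c|c}
 & A(\lambda) & B(\lambda)\\ \hline
d\le3 & \lambda^{\frac{2d}{d+4}}(\sigma^2/n)^{\frac4{d+4}} & \lambda^{\frac{2(d-1)}{d+3}}(\sigma^2/n)^{\frac4{d+3}}\\
d=4 & \lambda\big[\frac{\sigma^2}{n}\log\{e+n(\sigma/\lambda)^2\}\big]^{1/2} & \lambda^{6/7}\big[\frac{\sigma^2}{n}\log\{e+n(\sigma/\lambda)^{3/2}\}\big]^{4/7}\\
d\ge5 & \sigma\lambda n^{-2/d} & (\sigma^d\lambda^{d-1}/n^2)^{\frac2{2d-1}}
\end{array}
\]
Finally, let
\begin{equation}\label{rho}
\rho=\min\Big\{\sigma^2,\ B(L)+\min\big[A(L_0),\,B\big(k^{\frac2{d(d-1)}}L_0\big)\big]\Big\},
\end{equation}
where the inner minimum is $A(L_0)$ if $k=\infty$. The following theorem, proved in Sections~\ref{pf:upper} and~\ref{pf:lower}, is our main result.

\begin{thm}\label{main}
Let $R_n(L,L_0,k)$ be the supremum of $\E\|\hat\phi_{n,L}-\phi\|_n^2$ over all designs $X_1,\dots,X_n\in\X$, all $\phi\in\C_{L_0,k}$ and all errors satisfying \eqref{err}. Then
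\[
R_n(L,L_0,k)\ \asymp\ \frac{\sigma^2}{n}+\min\{L^2,\rho\}.
\]
The lower bound already holds for $N(0,\sigma^2)$ errors.
\end{thm}

In particular, for every design and every $\phi\in\C_{L_0}$,
\[
\E\|\hat\phi_{n,L}-\phi\|_n^2\le C\{A(L_0)+B(L)+\sigma^2/n\}.
\]
For fixed positive parameters, $A$ is of order $a_n$ and $B$ is polynomially smaller. The global entropy bound for $\C_L$ does not distinguish $L_0$ from $L$, and gives at best $A(L)$.

\begin{rem}[Moments]
The fitted values have the same average as the responses, so $\|\hat\phi_{n,L}-\phi\|_n^2\ge\bar\eps^{\,2}$, where $\bar\eps$ is the average error. The risk is therefore infinite if one error has infinite variance.

For $d\le3$, the general theorem of Han and Wellner (2019) gives the Gaussian rate under about $1+4/d$ moments, for errors independent of a random design. Kuchibhotla and Patra (2022) allow heteroscedasticity. Their uniform entropy result needs $\{2+\alpha(1-s)\}/\{s+\alpha(1-s)\}$ moments, where $\alpha=d/2$ and $s$ is an envelope exponent. This exceeds two whenever $s<1$. Han and Wellner (2018) treat univariate convex regression under slightly more than two moments.
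\end{rem}

\begin{rem}[Adaptation]
For fixed $\sigma,L,L_0$ and $k<\infty$, the maximal risk has order $n^{-4/(d+3)}$ for $d=2,3$, $(\log n/n)^{4/7}$ for $d=4$, and $n^{-4/(2d-1)}$ for $d\ge5$. The lower bound holds at $\phi\equiv0$. Kur et al.\ (2024) obtained the faster rates $k/n$ ($d\le4$) and $(k/n)^{4/d}$ ($d\ge5$), up to logarithms, for the convex LSE on a grid in a polytope when the pieces have boundedly many facets. Theorem~\ref{main} identifies how much adaptation holds with no condition on the design or the pieces. Bellec (2018) showed that the design affects the rate in univariate convex regression.
\end{rem}

\subsection{Choosing the Lipschitz bound}

Comparing $B(L)$ with $A(L_0)$ in Theorem~\ref{main} gives the following.

\begin{cor}\label{tune}
Fix $\sigma,L_0>0$ and let $L_n\ge L_0$. Then $R_n(L_n,L_0,\infty)=O(a_n)$ if and only if $L_n=O(a_n^{-1/(2d-2)})$. If $L_n=o(a_n^{-1/(2d-2)})$, then $R_n(L_n,L_0,\infty)\le CA(L_0)$ for all large $n$.
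\end{cor}

The threshold is $n^{1/3}$ for $d=2$, $n^{1/7}$ for $d=3$, $(n/\log n)^{1/12}$ for $d=4$, and $n^{1/(d(d-1))}$ for $d\ge5$. Any sequence that diverges more slowly eventually does as well as the choice $L=L_0$, up to a factor depending only on $d$.

\section{Misspecification, Monotonicity and Random Designs}\label{sec:var}

The upper bound comes from an oracle inequality with leading constant one (proved in Section~\ref{pf:upper}). Here $\phi$ need not be convex or Lipschitz.

\begin{thm}\label{oracle}
Let $\mathcal F\subset\C_L$ be such that $\{(f(X_i))_{i\le n}:f\in\mathcal F\}$ is closed and convex, and let $\hat\phi$ be the LSE over $\mathcal F$. Under \eqref{err}, for every function $\phi$ and every $\psi\in\mathcal F\cap\C_{L_0,k}$,
\[
\E\|\hat\phi-\phi\|_n^2\le\|\psi-\phi\|_n^2+\sigma^2/n+C\rho .
\]
\end{thm}

For example, $\mathcal F$ may consist of the members of $\C_L$ that are non-decreasing in specified coordinates. The next result (proved in Section~\ref{pf:random}) concerns prediction. Put $\gamma(m)=1$ for $0\le m\le1$, and for $m\ge1$ put
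\[
\gamma(m)=m^{-1/2}\ \ (d\le3),\qquad \gamma(m)=\{\log(em)/m\}^{1/2}\ \ (d=4),\qquad \gamma(m)=m^{-2/d}\ \ (d\ge5).
\]

\begin{cor}\label{random}
Let the $X_i$ be i.i.d.\ from any distribution $P$ on $\X$, and let \eqref{err} hold conditionally on them. If $\phi\in\C_{L_0,k}$, every measurable version of $\hat\phi_{n,L}$ satisfies
\[
\E\int(\hat\phi_{n,L}-\phi)^2\,dP\le C\{\sigma^2/n+\rho+L^2\gamma(n)^2\}.
\]
\end{cor}

For fixed $\sigma$ and $L$ the last term is negligible compared with $\rho$.

\section{Reduction to Cells}\label{sec:cells}

Let $\beta=\min\{1/2,2/d\}$. The function $\gamma$ is non-increasing, $m\gamma(m)$ is concave and non-decreasing, and
\begin{equation}\label{gam}
\gamma(\theta m)\le\theta^{-\beta}\gamma(m),\qquad0<\theta\le1 .
\end{equation}
Our first lemma (proved in Sections~\ref{pf:unit} and~\ref{pf:four}) says that $\gamma$ measures how much noise can be fitted in one cell. Let
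\[
\G=\{w\in\C_1:\ |w|\le1\text{ on }[-1,1]^d\}.
\]

\begin{lem}\label{unit}
Let $m\ge1$ be an integer.

{\bf(a)} Under \eqref{err}, for all $z_1,\dots,z_m\in[-1,1]^d$,
\[
\Big(\E\sup_{w\in\G}\Big|\sum_{i=1}^m\eps_iw(z_i)\Big|^2\Big)^{1/2}\le C\sigma m\gamma(m).
\]

{\bf(b)} For $N(0,\sigma^2)$ errors, there are $z_1,\dots,z_m\in[-1,1]^d$ with
\[
\E\sup_{w\in\G}\sum_{i=1}^m\eps_iw(z_i)\ge c\sigma m\gamma(m).
\]
\end{lem}

For $d\ne4$ this is standard. For $d=4$, Wang (2026) obtained this order for random points with a bounded density. The points in our cells are arbitrary, so we need a different proof of (a).

The number of cells at accuracy $t$ will be at most a constant times
\[
K(t)=\max\Big\{(L/t)^{\frac{d-1}2},\ \min\big[(L_0/t)^{\frac d2},\ k^{\frac1d}(L_0/t)^{\frac{d-1}2}\big]\Big\},
\]
where the term containing $k$ is omitted if $k=\infty$. For $\psi\in\C_{L_0,k}$ and a finite nonempty $S\subset\X$, define the envelope
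\begin{equation}\label{env}
g(x)=\min_\alpha\Big\{\sum_{s\in S}\alpha_s\psi(s)+2L\Big\|x-\sum_{s\in S}\alpha_ss\Big\|\Big\},\qquad x\in\R^d,
\end{equation}
where $\alpha$ ranges over probability vectors on $S$. The next lemma (proved in Section~\ref{pf:cover}) covers $S$ by cells on which $g$ is nearly affine.

\begin{lem}\label{cover}
Let $0<t\le4\sqrt d\,L$. There are $N\le CK(t)$ points $x_l\in S$, invertible matrices $T_l$, and affine functions $p_l$ with $p_l(x_l)=\psi(x_l)$, such that
\[
S\subset\bigcup_{l=1}^N\big(x_l+T_l[-1,1]^d\big),\qquad g\le p_l+(d+1)t\ \text{ on }\ x_l+T_l[-2,2]^d .
\]
\end{lem}

The two lemmas give the inequality (proved in Section~\ref{pf:key}) on which both halves of Theorem~\ref{main} rest.

\begin{prop}\label{key}
Assume \eqref{err} and let $\psi\in\C_{L_0,k}$. Let $f$ be a random element of $\C_L$, which may depend on the errors in any way, and put $u=f-\psi$. If $\max_i|u(X_i)|\le2\sqrt d\,L$ and $r^2=\E\|u\|_n^2>0$, then
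\[
\E\ip\eps u_n\le C\sigma r\,\gamma\big(n/K(r)\big).
\]
\end{prop}

\begin{rem}[The case $d=1$]
When $d=1$, Lemma~\ref{cover} holds with $K(t)=(L/t)^{1/2}$, by \eqref{count}, \eqref{jac} and the Cauchy--Schwarz inequality. The other upper bound proofs are unchanged. So Theorem~\ref{oracle} and Corollary~\ref{random} hold with $A(L)$ in place of $\rho$, and two moments again give the rate $n^{-4/5}$. We make no claim about the exact dependence on $L$ in this case.
\end{rem}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{unit} for $d\ne4$}\label{pf:unit}

Let $\eta_i$ be independent random signs. We use two known facts.
\begin{itemize}
\item For $0<\delta\le1$, the class $\G$ has a $\delta$-net in the uniform norm on $[-1,1]^d$ with at most $\exp(C\delta^{-d/2})$ elements (Bronshtein, 1976; Guntuboyina and Sen, 2013, Theorem 3.2).
\item The maximum of $|\sum_i\eta_ib_i|$ over $N$ vectors with $\|b\|\le1$ has $L_2$-norm at most $C\sqrt{\log(2N)}$.
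\end{itemize}

(a) Symmetrize and condition on the errors. Since $\E\sum_i\eps_i^2\le m\sigma^2$, it suffices, in any dimension, to show for each unit vector $a\in\R^m$ that
\begin{equation}\label{Z}
\E Z^2\le Cm\gamma(m)^2,\qquad Z=\sup_{w\in\G}\sum_i\eta_ia_iw(z_i).
\end{equation}
The absolute value can be dropped because $Z\ge0$ and the signs are symmetric. Chaining along nets of radii $2^{-1},\dots,2^{-J}$ gives
\[
(\E Z^2)^{1/2}\le C\sum_{j=1}^J2^{-j}2^{jd/4}+2^{-J}\sqrt m .
\]
The choice $J=\lceil(2/d)\log_2m\rceil$ proves \eqref{Z} for $d\ne4$.

(b) The constants $w=\pm1$ give $c\sigma\sqrt m$. This settles $d\le3$, and bounded $m$ in any dimension. By Jensen's inequality, adding points does not decrease the expected supremum. For $d\ge5$ we may thus use $M^d$ grid points in $[0,1]^d$ with spacing $1/M$, where $M=\lfloor m^{1/d}\rfloor$. The function
\[
w(x)=c\max_i\big[\|x\|^2-\|x-z_i\|^2+M^{-2}1\{\eps_i>0\}\big]
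\]
lies in $\G$, and $w(z_i)=c[\|z_i\|^2+M^{-2}1\{\eps_i>0\}]$. Hence $\E\sum_i\eps_iw(z_i)\ge c\sigma M^{d-2}$. \qed

\subsection{Proof of Lemma~\ref{unit} for $d=4$}\label{pf:four}

For (a) we pass to a function with a Lipschitz gradient, in the spirit of Bronshtein (1976) and Wang (2026). We then use adaptive dyadic partitions of the kind introduced by Birman and Solomjak (1967).

Changing $\eta_i$ changes $Z$ by at most $2|a_i|$, so $\operatorname{Var}Z\le C$ by the Efron--Stein inequality. It remains to prove $\E Z\le C\sqrt{\log(em)}$. Let $w$ be a maximizer in \eqref{Z}; it is a random function with finitely many values. Put $\|v\|_a^2=\sum_ia_i^2v(z_i)^2$.

\emph{Step 1: conjugation.} Let $F$ be the convex conjugate of $w+\|\cdot\|^2/2$. Its gradient is 1-Lipschitz, and $|F|\le C$ on $Q_*=[-3,3)^4$. Choose $y_i\in z_i+\partial w(z_i)\subset Q_*$ as a function of $w$, and let $\nu=\sum_ia_i^2\delta_{y_i}$. Primes will mark objects built from another function $w'$. Young's inequality is an equality for $w$ at $(z_i,y_i)$, so
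\begin{equation}\label{young}
(w-w')(z_i)\le(F'-F)(y_i).
\end{equation}

\emph{Step 2: a dyadic expansion.} In this proof, normalize volume so that $|Q_*|=1$. For a dyadic subcube $Q$ of $Q_*$, let $p_Q$ be the $L_2(Q)$ projection of $F$ on polynomials of degree at most two. Put
\[
\alpha_Q=|Q|^{-1/2}(p_Q-p_{\mathrm{parent}(Q)})1_Q,
\]
taking the parent polynomial to be zero for $Q_*$. The squared side of $Q$ is of order $|Q|^{1/2}$. Taylor's theorem therefore gives $\|\alpha_Q\|_\infty\le C$ and $F=\sum_Q|Q|^{1/2}\alpha_Q$ pointwise on $Q_*$. Moreover, for each dyadic cube $P$,
\begin{equation}\label{carleson}
\sum_{Q\subset P}|Q|\,\|\alpha_Q\|_\infty^2\le C|P|+C\sum_{Q\subset P}\frac1{|Q|}\int_Q(F-p_Q)^2\le C|P| .
\end{equation}
The first inequality follows from equivalence of norms on polynomials. The second holds because the last sum is at most $C\int_P\|\nabla^2F\|^2$ (cf.\ Dorronsoro, 1985). To verify this, rescale $P$ to the unit cube, subtract an affine function, and extend $F$ to $H^2(\R^4)$. At generation $l$, split $F$ at frequency $2^l$ and apply the Bramble--Hilbert lemma to the low frequencies. The sum is then at most
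\[
C\int|\hat F(\omega)|^2\sum_{l\ge0}2^{4l}\min\{1,2^{-6l}\|\omega\|^6\}\,d\omega\le C\int\|\omega\|^4|\hat F(\omega)|^2\,d\omega .
\]

Put $s_Q=\sqrt{\nu(Q)|Q|}$. The maximal cubes with $s_Q/|Q|>x$ have total volume at most $\min\{1,x^{-2}\}$. Applying \eqref{carleson} to them and integrating over $x>0$ gives
\begin{equation}\label{sigma}
\sum_Qs_Q\|\alpha_Q\|_\infty^2\le C .
\end{equation}
Say that $Q$ has rank $h(Q)=h$ if $4^{-h-1}<s_Q\le4^{-h}$, and rank $\infty$ if $s_Q=0$. The root has rank zero, and finite ranks increase strictly from parent to child. The cubes of rank at most $h$ form a tree with at most $\sum_l\min\{16^l,16^{h+1-l}\}\le C4^h$ nodes.

\emph{Step 3: coding.} At stage $j\ge0$, record the following for every $h\le j$:
\begin{itemize}
\item the tree of cubes of rank at most $h$;
\item the integer $M_h=1+\lfloor\sum_{h(Q)=h}\|\alpha_Q\|_\infty^2\rfloor\le C4^h$;
\item the coefficients of each $\alpha_Q$ of rank $h$, after rescaling $Q$ to the unit cube, rounded down to multiples of $4^{h-j}2^{-h}\sqrt{M_h}$.
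\end{itemize}
The first two items have at most $\exp(C4^h)$ values. The third is an integer vector of dimension at most $C4^h$ and norm at most $C2^h4^{j-h}$, so it has at most $\exp\{C4^h(j-h+1)\}$ values. Hence the joint record $\mathcal K_j$ of stages $0,\dots,j$ has at most $\exp(C4^j)$ values. Let $w_j=\E(w\mid\mathcal K_j)$. We claim that
\begin{equation}\label{square}
\sum_{j\ge0}4^j\,\E\|w-w_j\|_a^2\le C .
\end{equation}

The claim implies (a). Indeed, apply the maximal inequality of Section~\ref{pf:unit} to the possible values of $(w_{j+1}-w_j)/\|w_{j+1}-w_j\|_a$. By Cauchy--Schwarz and $\E\|w_{j+1}-w_j\|_a^2\le\E\|w-w_j\|_a^2$,
\[
\E Z\le C+C\sum_{j<J}2^j\big(\E\|w-w_j\|_a^2\big)^{1/2}+\big(m\,\E\|w-w_J\|_a^2\big)^{1/2}\le C\big(1+\sqrt J+2^{-J}\sqrt m\big).
\]
Now take $J=\lceil\log_2m\rceil$.

\emph{Step 4: proof of \eqref{square}.} Fix $j$, and let $w,w'$ be conditionally i.i.d.\ given $\mathcal K_j$. By symmetry and \eqref{young},
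\[
\E\|w-w_j\|_a^2=\E\|(w-w')_+\|_a^2\le\E\int(F-F')^2d\nu .
\]
The cubes containing an atom of $\nu$ have distinct finite ranks. Cauchy--Schwarz with weights $2^{-|h(Q)-j|}$, and $s_Q\le4^{-h(Q)}$, therefore give
\begin{equation}\label{split}
4^j\,\E\|w-w_j\|_a^2\le3\,\E\sum_{Q:\,s_Q>0}4^{j-h(Q)}2^{|h(Q)-j|}s_Q\|\alpha_Q-\alpha_Q'\|_\infty^2 .
\end{equation}
For $h\le j$ the rounded coefficients of $w$ and $w'$ agree, so $\sum_{h(Q)=h}\|\alpha_Q-\alpha'_Q\|_\infty^2\le C16^{h-j}M_h$. Summed over $j$, these terms contribute at most $C\,\E\sum_h4^{-h}M_h\le C$, by \eqref{sigma}.

If $h(Q)>j$, then also $h'(Q)>j$, and the summand in \eqref{split} is at most
\[
2\cdot2^{j-h(Q)}s_Q\big(\|\alpha_Q\|_\infty^2+\|\alpha'_Q\|_\infty^2\big).
\]
The terms with $\alpha_Q$ have a bounded sum over $j$ and $Q$, by \eqref{sigma}. If $s_Q\le16s'_Q$, then $2^{j-h(Q)}s_Q\le C2^{j-h'(Q)}s_Q'$. Since $w'$ has the law of $w$, the corresponding terms with $\alpha'_Q$ also have a bounded sum of expectations. As $\|\alpha_Q'\|_\infty\le C$, it remains to bound $\sum_j\E U_j$, where
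\[
U_j=\sum_{Q:\ h(Q)>j,\ s_Q>16s_Q'}2^{j-h(Q)}s_Q .
\]

If $s_P>0$ and $Q$ lies $p\ge1$ generations below $P$, put $x_{PQ}=16^ps_Q/s_P$ and $e_{PQ}=16^{-p}s_P(x_{PQ}-1)^2$. For fixed $P$ and $p$, the average of $x_{PQ}^2$ over $Q$ is one. Hence $\sum_Qe_{PQ}=2(s_P-\sum_Qs_Q)$. The $s_Q$ in any generation sum to at most one, so telescoping gives, for each $p$,
\begin{equation}\label{tele}
\sum_P\sum_Qe_{PQ}\le2p .
\end{equation}

Now let $Q$ occur in $U_j$, and let $P$ be its smallest ancestor of rank at most $j$, say $p$ generations above it. Then $h(Q)\ge j+p$ and $h'(P)=h(P)$. It follows that $s_P\le4s'_P$, that $x_{PQ}>4x'_{PQ}$, and that $x_{PQ}\le4^{p+1+h(P)-j}$. Whenever $x>4x'\ge0$, either $x\ge2$ or $x'<1/2$, and so $(x-1)^2+(x'-1)^2\ge\max\{1,x\}/8$. Consequently
\[
2^{j-h(Q)}s_Q\le C2^{-p}\min\{1,4^{p+h(P)-j}\}\,(e_{PQ}+e'_{PQ}).
\]
Sum the right side over all $p$, all $P$ with $h(P)\le j$, and all $Q$ that are $p$ generations below $P$. The primed and unprimed sums have equal expectations. Summing the minimum over $j\ge h(P)$ gives at most $Cp$. By \eqref{tele}, $\sum_j\E U_j\le C\sum_p2^{-p}p^2\le C$. This proves \eqref{square}, and hence (a).

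\medskip
For (b) we use the multiscale construction of Ajtai, Koml\'os and Tusn\'ady (1984); see also Wang (2026). We may assume that $m=6^{4J}$ with $J\ge1$, and take the grid $6^{-J}\{0,\dots,6^J-1\}^4$. Let $\chi_0$ be the quadratic B-spline with knots $0,\frac16,\frac26,\frac36$, and put
\[
\chi(x)=\chi_0(x)-3\chi_0(x-\tfrac16)+3\chi_0(x-\tfrac26)-\chi_0(x-\tfrac36).
\]
For a 6-adic cube $Q\subset[0,1]^4$ with lower corner $b$ and side $6^{-l}$, $0\le l<J$, set
\[
\varphi_Q(x)=6^{-2l}\prod_{i=1}^4\chi\big(6^l(x_i-b_i)\big).
\]
This is a $C^1$ function supported on $Q$, with second derivatives bounded by $C$. On $Q$, each coarser $\varphi_{Q'}$ is a product of univariate quadratics. Since $\chi$ is a third difference, summation by parts shows that the $\varphi_Q$ are orthogonal on the grid. Thus the variables $\zeta_Q=\sum_i\eps_i\varphi_Q(z_i)$ are independent. Also $\E|\zeta_Q|\ge c\sigma6^{2J-4l}$, because $\chi\ge c$ on $[\frac1{12},\frac16]$.

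Let $o_Q$ be the center of $Q$. Define $v_0=0$ and
\[
v_{l+1}=v_l+J^{-1/2}\sum_{Q\text{ of side }6^{-l}}1\{\|\nabla^2v_l(o_Q)\|\le C_1\}\operatorname{sign}(\zeta_Q)\,\varphi_Q,
\]
using the Frobenius norm. The matrix $\nabla^2v_l(o_Q)$ is a sum of at most $J$ martingale differences, each bounded by $CJ^{-1/2}$. For a large constant $C_1$, each indicator thus equals one with probability at least $1/2$. It is independent of $\zeta_Q$. Hence $\E\sum_i\eps_iv_J(z_i)\ge c\sigma6^{2J}\sqrt J$.

On a cube of side $6^{-l}$, $v_l$ is a polynomial with third derivatives bounded by $C6^l$, so its Hessian varies by at most $C$ there. By induction, $\|\nabla^2v_l\|\le C_1+C$ almost everywhere, for every $l$. So $c(v_J+C\|\cdot\|^2)\in\G$ for suitable constants, which proves (b). \qed

\subsection{Proof of Lemma~\ref{cover}}\label{pf:cover}

We need a volume estimate that goes back to B\'ar\'any and Larman (1988). We include a short proof.

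\begin{lem}\label{wet}
Let $P\subset\R^d$ be a convex body and $m_P(x)=|P\cap(2x-P)|$. For $\eta>0$,
\[
|\{x\in P:m_P(x)\le\eta\}|\le C\eta^{2/(d+1)}|P|^{(d-1)/(d+1)}.
\]
\end{lem}

\begin{proof}
Scale so that $|P|=|\BB|$. Call the set in question $U$, and define $\theta\in[0,1]$ by $|P\setminus U|=|(1-\theta)\BB|$. Then $|U|\le C\theta$. Since $m_P(x)=(1_P*1_P)(2x)$ vanishes outside $P$, we have $\int_Pm_P=\int_\BB m_\BB$. The Riesz rearrangement inequality gives $\int_{P\setminus U}m_P\le\int_{(1-\theta)\BB}m_\BB$. Subtracting, and using $m_\BB(x)\ge c(1-\|x\|)^{(d+1)/2}$, we get $\eta|U|\ge\int_Um_P\ge c\theta^{(d+3)/2}$. Hence $\theta\le C\eta^{2/(d+1)}$.
\end{proof}

We build the cells from a logarithmic Laplace transform. Step 2 is the self-concordance argument of Bubeck and Eldan (2015). The change of variables \eqref{jac} follows Klartag (2006). We use the following consequence of Borell's (1974) lemma: if $W$ is an affine function of a random vector with a log-concave density, then
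\begin{equation}\label{borell}
(\E|W|^3)^{1/3}\le C\,\E|W| .
\end{equation}

\emph{Step 1: approximate subgradients.} The function $g$ in \eqref{env} is convex. Since $\psi\in\C_L$, Jensen's inequality gives
\begin{equation}\label{above}
g\ge\psi+L\operatorname{dist}(\cdot,\X),\qquad g=\psi\ \text{ on }S .
\end{equation}
Its conjugate is $g^*(\xi)=\max_{s\in S}\{\ip\xi s-\psi(s)\}$ on $2L\BB$, and is infinite elsewhere. For $\xi\in2L\BB$ put $D_x(\xi)=g(x)+g^*(\xi)-\ip\xi x$. This function is convex in $\xi$ and has minimum zero. For all $y$,
\begin{equation}\label{sub}
g(y)\ge g(x)+\ip\xi{y-x}-D_x(\xi).
\end{equation}
Let $\pi_x$ be the log-concave distribution on $2L\BB$ with density proportional to $e^{-D_x/t}$, and let $\E_x$ denote its expectation. Contracting $2L\BB$ towards a minimizer of $D_x$ shows that $\theta^d\int e^{-\theta D_x}$ is non-decreasing in $\theta$. Differentiating at $\theta=1/t$ gives $\E_xD_x\le dt$. So the mean $b(x)$ of $\pi_x$ satisfies
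\begin{equation}\label{mean}
g(y)\ge g(x)+\ip{b(x)}{y-x}-dt .
\end{equation}

Put $H(x)=t^{-2}\operatorname{Cov}(\pi_x)$, $\|v\|_x^2=v^\top H(x)v$ and $\Gamma(x)=\sqrt{\det H(x)}$. The $\pi_x$ form an exponential family with parameter $x/t$. Thus $b$ has the positive definite Jacobian $tH$, and is injective. For Borel sets $U$,
\begin{equation}\label{jac}
\int_U\Gamma^2=t^{-d}|b(U)| .
\end{equation}

\emph{Step 2: the local norms vary slowly.} By H\"older's inequality and \eqref{borell}, there is a constant $\kappa\ge1$ such that, at $y=x+\theta h$,
\[
\Big|\frac d{d\theta}\|v\|_y^2\Big|=t^{-3}\Big|\E_y\big[\ip{\xi-b(y)}v^2\ip{\xi-b(y)}h\big]\Big|\le\kappa\|v\|_y^2\|h\|_y .
\]
Suppose that $0<\|h\|_x\le r_0:=1/(2\kappa)$. Taking $v=h$ shows that the derivative of $1/\|h\|_y$ is at most $\kappa/2$ in absolute value. So $\|h\|_y\le1/\kappa$ for $\theta\in[0,1]$. The derivative of $\log\|v\|_y$ is then at most $1/2$ in absolute value, which gives
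\begin{equation}\label{stable}
\tfrac12\|v\|_x\le\|v\|_{x+h}\le2\|v\|_x\qquad\text{for all }v .
\end{equation}
Also $\ip{b(x+h)-b(x)}h=t\int_0^1\|h\|_{x+\theta h}^2\,d\theta\le t$. Using \eqref{mean} with base point $x+h$, we obtain
\begin{equation}\label{flat}
g(x+h)\le g(x)+\ip{b(x)}h+(d+1)t\qquad\text{if }\|h\|_x\le r_0 .
\end{equation}

\emph{Step 3: the cover.} Let $\mathcal E(x,a)=\{y:\|y-x\|_x\le a\}$, and take $a=r_0/(2\sqrt d)$. Choose points $x_1,x_2,\ldots\in S$ successively, each outside the earlier ellipsoids $\mathcal E(x_l,a)$, until these cover $S$. Put $T_l=aH(x_l)^{-1/2}$ and $p_l(x)=\psi(x_l)+\ip{b(x_l)}{x-x_l}$. By \eqref{flat}, all assertions of the lemma hold except possibly the bound on the number $N$ of points.

The ellipsoids $\mathcal E(x_l,a/5)$ are disjoint. Indeed, if those with indices $l<l'$ met, two applications of \eqref{stable} would give $\|x_{l'}-x_l\|_{x_l}\le a/5+4a/5$. They also lie in
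\[
V=\{x:\ g(x)-\psi(x)\le(2d+2)t\}.
\]
To see this, add \eqref{flat} for $h$ and $-h$ at $x=x_l$, and use \eqref{above} and the convexity of $\psi$. By \eqref{stable}, the integral of $\Gamma$ over each ellipsoid is at least $c$. Hence
\begin{equation}\label{count}
N\le C\int_V\Gamma .
\end{equation}
By \eqref{above} and $t\le4\sqrt d\,L$, the set $V$ lies in a cube of side $C$.

\emph{Step 4: large slopes.} Let $V_0=\{x\in V:\|b(x)\|\le2\sqrt d\,L_0\}$. For $\lambda\in\{2L,L,L/2,\dots\}$, let $V_\lambda=\{x\in V\setminus V_0:\lambda/2<\|b(x)\|\le\lambda\}$. For each $x\in V_\lambda$, some signed coordinate vector $e$ satisfies $\ip{b(x)}e-L_0\ge\lambda/(4\sqrt d)$. By \eqref{mean} and \eqref{above},
\[
(g-\psi)(x+\theta e)\ge\theta\lambda/(4\sqrt d)-dt,\qquad\theta>0 .
\]
So the points of $V_\lambda$ associated with $e$ meet each line parallel to $e$ in a set of diameter at most $Ct/\lambda$. By Fubini's theorem, $|V_\lambda|\le Ct/\lambda$. Cauchy--Schwarz and \eqref{jac} now give
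\[
\int_{V_\lambda}\Gamma\le C(t/\lambda)^{1/2}(\lambda/t)^{d/2}.
\]
Since $d\ge2$, summing over $\lambda$ yields $\int_{V\setminus V_0}\Gamma\le C(L/t)^{(d-1)/2}$.

\emph{Step 5: small slopes.} Put $M=L_0/t$. By \eqref{jac}, $\int_{V_0}\Gamma^2\le CM^d$, and so $\int_{V_0}\Gamma\le CM^{d/2}$. This finishes the proof if $k=\infty$ or $L_0=0$.

Otherwise, write $\psi=\max_j\psi_j$ with at most $k$ distinct affine functions $\psi_j$. The compact convex sets
\[
P_j=\{\psi\le\psi_j\}\cap\{g\le\psi_j+(2d+2)t\}
\]
have union $V$ and overlap in null sets. If $x\pm h\in P_j$, then \eqref{sub} at $y=x\pm h$ gives
\[
|\ip{\xi-\nabla\psi_j}h|\le D_x(\xi)+(2d+2)t .
\]
Taking $\E_x$ and using \eqref{borell}, we find $\|h\|_x\le C$. Thus $m_{P_j}(x)\le C/\Gamma(x)$ for $x\in P_j$. By Lemma~\ref{wet} and H\"older's inequality,
\[
|V\cap\{\Gamma>s\}|\le Cs^{-\frac2{d+1}}\sum_j|P_j|^{\frac{d-1}{d+1}}\le C(k/s)^{\frac2{d+1}} .
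\]
For every $y>0$ it follows that
\[
\int_{V_0}\Gamma\le\int_0^y|V\cap\{\Gamma>s\}|\,ds+\frac1y\int_{V_0}\Gamma^2\le Ck^{\frac2{d+1}}y^{\frac{d-1}{d+1}}+\frac{CM^d}y .
\]
At $y=M^{(d+1)/2}k^{-1/d}$ this is $Ck^{1/d}M^{(d-1)/2}$. Combined with \eqref{count} and Step 4, the two bounds on $\int_{V_0}\Gamma$ give $N\le CK(t)$. \qed

\subsection{Proof of Proposition~\ref{key}}\label{pf:key}

Let $t_j=2^jr$. Partition the indices into the deterministic sets
\[
I_0=\{i:\E u(X_i)^2\le r^2\},\qquad I_j=\{i:t_{j-1}^2<\E u(X_i)^2\le t_j^2\},\quad j\ge1 .
\]
The set $I_j$ has at most $n_j=4^{1-j}n$ elements. Fix a nonempty $I_j$. Then $t_j\le4\sqrt d\,L$, so Lemma~\ref{cover} applies with $t=t_j$ and $S=\{X_i:i\in I_j\}$.

For $x\in\R^d$, let $\alpha(x)$ be a minimizer in \eqref{env}, and put $U(x)=\sum_s\alpha_s(x)|u(s)|$. The weights are deterministic, so $\E U(x)^2\le t_j^2$. Since $f\in\C_L$,
\[
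f(x)\le\sum_s\alpha_s(x)f(s)+L\Big\|x-\sum_s\alpha_s(x)s\Big\|\le g(x)+U(x).
\]
For the $l$th cell, define
\[
w_l(z)=(f-p_l)(x_l+T_lz),\qquad M_l=(d+1)t_j+|u(x_l)|+\sum_{v\in\{-2,2\}^d}U(x_l+T_lv).
\]
Then $\E M_l^2\le Ct_j^2$. The convex function $w_l$ is at most $M_l$ at the vertices of $[-2,2]^d$, and hence on that whole cube. Since $w_l(0)=u(x_l)$, we also have $w_l(z)\ge2w_l(0)-w_l(-z)\ge-3M_l$ there. Its subgradients on $[-1,1]^d$ therefore have norm at most $4M_l$. So $w_l/(4M_l)$ agrees on $[-1,1]^d$ with a member of $\G$.

Assign each $i\in I_j$ to one cell containing $X_i$, and suppose that cell $l$ receives $m_l$ indices. We have $u=(f-p_l)+(p_l-\psi)$. The second term is deterministic, so it contributes zero to $\E\eps_iu(X_i)$. By Cauchy--Schwarz and Lemma~\ref{unit}(a), cell $l$ contributes at most $Ct_j\sigma m_l\gamma(m_l)$ to $\E\sum_i\eps_iu(X_i)$.

Since $m\gamma(m)$ is concave and non-decreasing, $\sum_lm_l\gamma(m_l)\le n_j\gamma(n_j/N)$. Also $N\le CK(t_j)\le C2^{-j/2}K(r)$. By \eqref{gam} and $\beta\le1/2$,
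\[
\frac1n\,\E\sum_{i\in I_j}\eps_iu(X_i)\le C\sigma2^{-j}r\,\gamma\Big(\frac{c\,2^{-3j/2}n}{K(r)}\Big)\le C2^{-j/4}\sigma r\,\gamma\Big(\frac n{K(r)}\Big).
\]
Summing over $j$ proves the proposition. \qed

\subsection{Proof of Theorem~\ref{oracle} and the upper bound in Theorem~\ref{main}}\label{pf:upper}

Let $t_*$ be the unique positive solution of $t=\sigma\gamma(n/K(t))$. We first check that
\begin{equation}\label{tstar}
t_*^2\asymp\rho .
\end{equation}
The right side of the equation is non-increasing in $t$ and non-decreasing in $K$. So maxima and minima in $K$ become maxima and minima of solutions, and it suffices to treat $K(t)=(\lambda/t)^a$ with $a=d/2$ or $(d-1)/2$. Put $m_0=n(\sigma/\lambda)^a$.

If $m_0\le1$, the solution is $\sigma$, and the corresponding $A(\lambda)$ or $B(\lambda)$ is at least $\sigma^2$. If $m_0>1$, then $m=n/K(t_*)$ satisfies $m=m_0\gamma(m)^a$, so $1\le m\le m_0$. For $d\ne4$, solving gives $t_*^2=A(\lambda)$ or $B(\lambda)$. For $d=4$ we also have $m\ge m_0/m$, so $\log(em)\asymp\log(e+m_0)$, and the same holds up to constants. This proves \eqref{tstar}.

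Let $u=\hat\phi-\psi$, let $\bar u$ be its average over the design, and put $u^\circ=u-\bar u$. Then $\hat\phi-\bar u\in\C_L$, and $|u^\circ|\le2\sqrt d\,L$ on $\X$. As in Bellec (2018), the projection inequality $\ip{Y-\hat\phi}{\psi-\hat\phi}_n\le0$ gives
\begin{equation}\label{basic}
\|\hat\phi-\phi\|_n^2-\|\psi-\phi\|_n^2\le2\ip\eps u_n-\|u\|_n^2\le\bar\eps^{\,2}+2\ip\eps{u^\circ}_n-\|u^\circ\|_n^2 .
\end{equation}
Let $r^2=\E\|u^\circ\|_n^2$; we may assume that $r>0$. If $r\ge t_*$, then $\sigma r\gamma(n/K(r))\le rt_*$. If $r<t_*$, then $K(r)\le(t_*/r)^{d/2}K(t_*)$, so \eqref{gam} and $\beta d/2\le1$ give $\sigma r\gamma(n/K(r))\le t_*^2$. By Proposition~\ref{key}, the right side of \eqref{basic} has expectation at most
\[
\sigma^2/n+Ct_*\max\{r,t_*\}-r^2\le\sigma^2/n+Ct_*^2 .
\]
This proves Theorem~\ref{oracle}.

Now take $\mathcal F=\C_L$ and $\psi=\phi$. This class is invariant under adding constants, so $\bar u=\bar\eps$ and
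\begin{equation}\label{center}
\E\|\hat\phi_{n,L}-\phi\|_n^2=\E\bar\eps^{\,2}+r^2\le\sigma^2/n+4dL^2 .
\end{equation}
Together with Theorem~\ref{oracle}, this gives the upper bound in Theorem~\ref{main}. \qed

\subsection{Proof of the lower bound in Theorem~\ref{main}}\label{pf:lower}

We construct a feasible function that fits the noise well, and then use Proposition~\ref{key} to show that a fit very close to $\phi$ cannot compete with it. Comparisons of this type appear in Chatterjee (2014), Kur et al.\ (2024) and Wang (2026). Taking $\phi$ to be a piecewise affine approximation of a quadratic is an idea of Kur et al.\ (2024).

\emph{Step 1: cells on a sphere.} Let $0<\tau\le1$. For a small constant $c_1\le1$ and $s=c_1\sqrt\tau$, there is a set $\Theta$ of at least $\tau^{-(d-1)/2}$ unit vectors with mutual distances at least $s$. Let $\kappa>0$ be a small constant. For $\theta\in\Theta$ define
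\[
\Lambda_\theta z=\theta+\kappa\{s^2\theta\theta^\top+s(I-\theta\theta^\top)\}z .
\]
The cell $\Lambda_\theta[-1,1]^d$ lies in $2\BB$. Given arbitrary $w_\theta\in\G$, put
\[
g_\theta(x)=\ip\theta x-1+s^2/4+\kappa^2s^2w_\theta(\Lambda_\theta^{-1}x).
\]
This function is convex and $2$-Lipschitz. On its own cell it lies in $[0,s^2]$. At any $x$, its last term is at most
\[
\kappa^2s^2+\kappa|\ip\theta x-1|+\kappa s\|x-\theta\| ,
\]
so $g_\theta(0)\le0$. Suppose that $x$ is in the cell of $\theta'\ne\theta$, and let $\Delta=\|\theta-\theta'\|\ge s$. Then $|\ip\theta x-1+\Delta^2/2|\le C\kappa\Delta^2$ and $\|x-\theta\|\le2\Delta$. Hence $g_\theta(x)\le-\Delta^2/4+C\kappa\Delta^2\le0$.

It follows that $G=\frac12\max\{0,\max_\theta g_\theta\}$ is a nonnegative member of $\C_1$ with $G(0)=0$. On the cell of $\theta$ it equals $g_\theta/2\in[0,\tau]$.

\emph{Step 2: one sphere in each affine piece.} Let $t=\min\{L,t_*\}$ and $\Omega=\sigma t\gamma(n/K(t))$. Then $\Omega\ge t^2$. If $K(t)=(L/t)^{(d-1)/2}$, take $q=1$ and $\lambda=L$. Otherwise take $q=\lfloor\min\{k^{1/d},(L_0/t)^{1/2}\}\rfloor\ge1$ and $\lambda=L_0$. In both cases,
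\begin{equation}\label{q}
q^d\le k,\qquad\tau:=q^2t/\lambda\le1,\qquad K(t)/2\le q(\lambda/t)^{(d-1)/2}\le K(t).
\end{equation}
Split $\X$ into $q^d$ equal cubes with centers $o_j$, and let $o$ be the center of $\X$. With $\mu=\lambda/(2\sqrt d)$, define
\[
\psi_j(x)=\mu\big(\|x-o\|^2-\|x-o_j\|^2\big),\qquad\phi=\max_j\psi_j .
\]
The $\psi_j$ are affine with slopes of norm at most $\lambda/2$, and $\phi\equiv0$ if $q=1$. So $\phi\in\C_{L_0,q^d}$ in both cases. If $\|x-o_j\|\le1/(4q)$ and $i\ne j$, then
\begin{equation}\label{gap}
\psi_j(x)-\psi_i(x)\ge\frac89\mu\|x-o_i\|^2\ge\frac{2\mu}{3q}\|x-o_i\| .
\end{equation}
For any functions $G_j$ of the form in Step 1, let
\[
f(x)=\max_j\Big\{\psi_j(x)+\frac{\mu}{16q^2}\,G_j\big(8q(x-o_j)\big)\Big\}.
\]
The term added to $\psi_j$ is nonnegative, vanishes at $o_j$, and is $\mu/(2q)$-Lipschitz. Hence $f\in\C_L$. By \eqref{gap}, $v=f-\phi$ equals that term whenever $\|x-o_j\|\le1/(4q)$.

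We have obtained at least $q^d\tau^{-(d-1)/2}\ge K(t)/2$ cells $o_j+(8q)^{-1}\Lambda_\theta[-1,1]^d$ in $\X$. On each of them $0\le v\le t$. In the coordinates of the cell, $v$ is a fixed function plus $ct\,w$, and $w\in\G$ can be chosen separately for each cell.

\emph{Step 3: the design.} Let the errors be $N(0,\sigma^2)$. Divide the $n$ observations as evenly as possible among $\min\{n,\lceil K(t)/2\rceil\}$ cells. Each receives $m\le4\max\{1,n/K(t)\}$ points, so $\gamma(m)\ge\gamma(n/K(t))/2$. Place these points as in Lemma~\ref{unit}(b), and choose $w$ in each cell to attain the supremum there. For a constant $c_2\in(0,1]$,
\[
\E\ip\eps v_n\ge c_2\Omega,\qquad\|v\|_n^2\le t^2\le\Omega .
\]

\emph{Step 4: comparison.} Let $u=\hat\phi_{n,L}-\phi$ and $r^2=\E\|u^\circ\|_n^2$. By convexity, $\phi+c_2v\in\C_L$, and the LSE fits the data at least as well as this function. Using the second inequality in \eqref{basic},
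\begin{equation}\label{gain}
c_2^2\Omega\le\E\big\{2\ip\eps u_n-\|u\|_n^2\big\}\le\sigma^2/n+2\,\E\ip\eps{u^\circ}_n .
\end{equation}
Suppose that $r\le t$. Let $K_q$ be the function $K$ with $k$ replaced by $q^d$. For $r>0$, \eqref{q} gives $K_q(r)\le(t/r)^{(d-1)/2}K(t)$. Proposition~\ref{key} and \eqref{gam} then yield
\[
\E\ip\eps{u^\circ}_n\le C(r/t)^{1-\beta(d-1)/2}\,\Omega .
\]
The exponent is positive, and the bound is trivial if $r=0$. By \eqref{gain}, either $\sigma^2/n\ge c\Omega\ge ct^2$ or $r\ge ct$. The latter also holds if $r>t$.

The risk equals $\sigma^2/n+r^2$ by \eqref{center}. It is therefore at least $c(\sigma^2/n+t^2)$, and \eqref{tstar} completes the proof. \qed

\subsection{Proof of Corollary~\ref{random}}\label{pf:random}

Let $P_n$ be the empirical distribution of the design. Put $u^\circ=\hat\phi_{n,L}-\phi-\bar\eps$ and $s_j=2^{1-j}\sqrt d\,L$, so that $|u^\circ|\le s_0$ on $\X$. By Bronshtein's bound, the possible functions $u^\circ$ have a deterministic uniform $(s_j/4)$-net on $\X$ with at most $\exp(C2^{jd/2})$ elements. If $v$ is a net element within $s_j/4$ of $u^\circ$, then
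\[
\{|u^\circ|>s_j\}\subset\{|v|>3s_j/4\}\subset\{|u^\circ|>s_j/2\}.
\]
For a fixed set $U$, the binomial moment generating function gives $\E\exp[n\{P(U)-2P_n(U)\}/2]\le1$. So the expected maximum of $P(U)-2P_n(U)$ over $N$ sets is at most $2n^{-1}\log N$. Hence
\[
\E P(|u^\circ|>s_j)\le2\,\E P_n(|u^\circ|>s_j/2)+C2^{jd/2}/n .
\]
For $0\le y\le s_0$ we have $y^2\le s_J^2+4\sum_{j=1}^Js_j^21\{y>s_j\}$ and $\sum_js_j^21\{y>s_j/2\}\le Cy^2$. Therefore
\[
\E\int(u^\circ)^2dP\le C\,\E\|u^\circ\|_n^2+CL^2\Big(4^{-J}+\frac1n\sum_{j=1}^J2^{j(d/2-2)}\Big).
\]
For $J=\lceil(2/d)\log_2n\rceil$ the bracket is at most $C\gamma(n)^2$. To finish, apply Theorem~\ref{main} conditionally on the design and use $\E\bar\eps^{\,2}\le\sigma^2/n$. \qed

\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ajtai, M., J. Koml\'os and G. Tusn\'ady (1984). On optimal matchings. \emph{Combinatorica} 4.

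Arya, S. and D. M. Mount (2023). Optimal volume-sensitive bounds for polytope approximation. arXiv:2303.09586.

Bal\'azs, G., A. Gy\"orgy and C. Szepesv\'ari (2015). Near-optimal max-affine estimators for convex regression. \emph{AISTATS}.

B\'ar\'any, I. and D. G. Larman (1988). Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika} 35.

Bellec, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. \emph{Ann. Statist.} 46.

Birman, M. S. and M. Z. Solomjak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Math. USSR-Sb.} 2.

Borell, C. (1974). Convex measures on locally convex spaces. \emph{Ark. Mat.} 12.

Bronshtein, E. M. (1976). $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.} 17.

Bubeck, S. and R. Eldan (2015). The entropic barrier: a simple and optimal universal self-concordant barrier. \emph{COLT}.

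Chatterjee, S. (2014). A new perspective on least squares under convex constraint. \emph{Ann. Statist.} 42.

Dorronsoro, J. R. (1985). A characterization of potential spaces. \emph{Proc. Amer. Math. Soc.} 95.

Guntuboyina, A. and B. Sen (2013). Covering numbers for convex functions. \emph{IEEE Trans. Inform. Theory} 59.

Han, Q. and J. A. Wellner (2018). Robustness of shape-restricted regression estimators: an envelope perspective. arXiv:1805.02542.

Han, Q. and J. A. Wellner (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. \emph{Ann. Statist.} 47.

Klartag, B. (2006). On convex perturbations with a bounded isotropic constant. \emph{Geom. Funct. Anal.} 16.

Kuchibhotla, A. K. and R. K. Patra (2022). On least squares estimation under heteroscedastic and heavy-tailed errors. \emph{Ann. Statist.} 50.

Kur, G., F. Gao, A. Guntuboyina and B. Sen (2024). Convex regression in multidimensions: suboptimality of least squares estimators. \emph{Ann. Statist.} 52.

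Lim, E. (2014). On convergence rates of convex regression in multiple dimensions. \emph{INFORMS J. Comput.} 26.

Mazumder, R., A. Choudhury, G. Iyengar and B. Sen (2015). A computational framework for multivariate convex regression and its variants. arXiv:1509.08165.

Wang, X. (2026). Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456.

}
\end{document}
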